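# The Exact Range of the Cheng–Singer Law for Data with I.I.D. Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n\in\mathbb R^p$ have i.i.d. coordinates distributed as a fixed random variable $x$, and let $p/n\to\gamma\in(0,\infty)$. For Gaussian $x$, Cheng and Singer found the limiting spectrum of the matrix with off-diagonal entries $p^{-1/2}k(X_i^TX_j/b_p)$. For $x$ of mean zero, we prove that their law holds for all bounded continuous $k$, with some normalization $b_p$, if and only if
$$\mathbb E[x^2;|x|\le t^2]\sim\mathbb E[x^2;|x|\le t],\qquad t\to\infty.$$
Finite variance is thus sufficient but not necessary. Asymptotic normality of the inner products is necessary but not sufficient: for Student coordinates with two degrees of freedom, the cubic equation of Cheng and Singer is replaced by an equation involving the tangent and the secant. For mean-zero data with asymptotically normal inner products we determine all subsequential limits, and we construct one distribution that attains all of them. Finally, for symmetric $x$ with a regularly varying tail of index $\alpha\in(0,2)$ and $\mathbb E|x|^\alpha=\infty$, every bounded continuous kernel gives a semicircle law.

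## 1. Introduction

Kernel methods represent a data set by a matrix of pairwise similarities. A bounded kernel, such as the sign of the inner product, is a natural choice for heavy-tailed data, because the matrix entries stay bounded whatever the data are. One may hope that the spectrum is then insensitive to the tails. This paper determines how far that is true.

Let $X_1,\dots,X_n\in\mathbb R^p$ be vectors whose $np$ coordinates $X_{il}$ are independent copies of a real random variable $x$. Given $b_p>0$ and a real function $k$, put
$$
\xi_{ij}=\frac{X_i^TX_j}{b_p},\qquad
A_{ij}=\begin{cases}p^{-1/2}k(\xi_{ij}),&i\ne j,\\0,&i=j.\end{cases}\tag{1.1}
$$

For light-tailed data, a linear kernel gives the Marchenko–Pastur (M.P.) law [18]. El Karoui [9] showed that smooth functions of $X_i^TX_j/p$ behave like linear ones. The scaling (1.1) was introduced by Cheng and Singer [3]. For standard Gaussian $x$, $b_p=\sqrt p$ and $p/n\to\gamma$, they proved that the spectral distribution of $A$ converges to the law whose Stieltjes transform solves
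$$
-\frac1m=z+a\Big(1-\frac1{1+am/\gamma}\Big)+\frac{\nu-a^2}{\gamma}\,m.\tag{1.2}
$$
Here $a=\mathbb E\zeta k(\zeta)$, $\nu=\operatorname{Var}k(\zeta)$, and $\zeta$ is standard normal. This law is the free convolution of a centered M.P. law and a semicircle law [12].

Section 5 of [3] raises the question of universality in the data. Do and Vu [6, Thm. 3] proved (1.2) for i.i.d. coordinates with all moments finite. Lu and Yau [17] treated $n\asymp p^\ell$ for spherical and Gaussian data, and Dubova, Lu, McKenna and Yau [7] proved universality in that regime, again assuming all moments. For the linear kernel, the M.P. law for sample correlation matrices holds throughout the domain of attraction of the normal law [2]. The closest nonlinear work with heavy tails is that of Guionnet and Piccolo [14], on a rectangular model with one heavy-tailed and one light-tailed factor. To our knowledge, no necessary and sufficient condition on $x$ for (1.2) has been published.

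Our main result, Thm. 3.1, gives such a condition when $\mathbb Ex=0$. It is weaker than finite variance, and strictly stronger than attraction to the normal law. Thms. 3.2 and 3.3 describe the limits when the condition fails but the inner products remain asymptotically normal. Thm. 3.4 treats a class of heavier tails that includes the Cauchy distribution.

The mechanism is as follows. A bounded kernel is hardly affected by the rare pairs for which one product $X_{il}X_{jl}$ exceeds $b_p$. Its linear part is therefore built from $xy\mathbf 1_{\{|xy|\le b_p\}}$, and not from the rank-one kernel $xy$. If the variance of $x$ is spread over many logarithmic scales, the cut along $\log|x|+\log|y|=\log b_p$ produces an operator of high rank. Each of its eigenvalues contributes a separate M.P. component.

Our results concern weak limits, for a fixed law of $x$ and a fixed kernel that is continuous almost everywhere. In this respect the setting is narrower than that of [3, 6], where $k$ may vary with $p$.

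Sec. 2 collects the background. Sec. 3 states the theorems and gives examples. Sec. 4 contains the proofs, with one resolvent computation deferred to Appendix A. Sec. 5 lists open questions.

**Notations.** The dimension $p$ runs through the positive integers, and $n=n(p)$ satisfies $p/n\to\gamma\in(0,\infty)$. The variable $x$ is not almost surely zero, $y$ is an independent copy of it, and $\mathbb E_y$ averages over $y$ only. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. The arrow $\Rightarrow$ denotes weak convergence. Constants $C$ do not depend on $p$.

## 2. Review of the Stieltjes Transform and the Normal Domain of Attraction

### 2.1. The Stieltjes Transform

For a real symmetric $n\times n$ matrix $B$, let $\mathrm{ESD}_B$ be its empirical spectral distribution. Let $m_B(z)=n^{-1}\operatorname{Tr}(B-z)^{-1}$, where $\eta=\Im z>0$. The resolvent identity and eigenvalue interlacing give (see [1, App. A])
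$$
|m_B(z)-m_{B'}(z)|\le\min\Big\{\frac{\|B-B'\|_2}{\eta^2\sqrt n},\ \frac{\pi\operatorname{rank}(B-B')}{\eta n}\Big\}.\tag{2.1}
$$
If each $B_{ij}$ is a function of $X_i$ and $X_j$, then
$$
\mathbb E|m_B(z)-\mathbb Em_B(z)|^4\le C\eta^{-4}n^{-2}\tag{2.2}
$$
with an absolute constant. This is shown in the proof of [3, Lemma 2.4], which uses only that the independent vectors $X_i$ each enter one row and column. By the Borel–Cantelli lemma, almost sure weak convergence of $\mathrm{ESD}_A$ follows from weak convergence of its expectation.

### 2.2. A Family of Limiting Laws

Let $\nu\ge0$, and let $\tau=(\tau_r)_{r\ge3}$ be real with $|\tau_r|\le C^r$. For small $u$ put
$$\Phi(u)=\nu u+\sum_{r\ge3}(-1)^r\tau_ru^{r-1}.$$
We write $\mu[\nu,\tau]$ for a probability measure whose Stieltjes transform satisfies
$$
m\Big(z_0-\Phi\Big(-\frac1{\gamma z_0}\Big)\Big)=-\frac1{z_0}\qquad\text{whenever }\Im z_0\text{ is large}.\tag{2.3}
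$$
The argument of $m$ is an invertible function of $z_0$ near infinity. Hence there is at most one such measure, and it has compact support. Equation (2.3) says that its free cumulants are $0,\ \nu/\gamma,\ \tau_3/\gamma^2,\ \tau_4/\gamma^3,\dots$. In particular it has mean $0$, variance $\nu/\gamma$ and third moment $\tau_3/\gamma^2$. If the parameters of such measures converge, with a common constant $C$, then so do the measures: they are tight, and (2.3) passes to the limit.

When $\tau_r=\sum_j\theta_j^r$ for a real sequence $\theta$ with $\sum_j\theta_j^2\le\nu$, we write $\mu(\theta,\nu)$ for this measure. By analytic continuation, its Stieltjes transform satisfies
$$
-\frac1m=z+\sum_j\theta_j\Big(1-\frac1{1+\theta_jm/\gamma}\Big)+\frac{\nu-\sum_j\theta_j^2}{\gamma}\,m\tag{2.4}
$$
on the upper half plane. It is the free convolution of a semicircle law with one centered M.P. law for each nonzero $\theta_j$. The law defined by (1.2), which we call $\mu_{CS}(a,\nu)$, is the case $\theta=(a,0,0,\dots)$.

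### 2.3. The Domain of Attraction of the Normal Law

We use the following facts from [13, VIII.9 and XVII.5]. Let $Z,Z_1,Z_2,\dots$ be i.i.d., nondegenerate and of mean zero, and let $V(t)=\mathbb E[Z^2;|Z|\le t]$. There exist $b_p>0$ with $(Z_1+\dots+Z_p)/b_p\Rightarrow\zeta$ if and only if $V$ is slowly varying. In that case
$$
t\,\mathbb E[|Z|;|Z|>t]=o(V(t)),\tag{2.5}
$$
and every such sequence satisfies
$$
b_p\to\infty,\qquad b_{p+1}/b_p\to1,\qquad pV(b_p)/b_p^2\to1.\tag{2.6}
$$

## 3. Kernel Matrices of Heavy-tailed Data

### 3.1. Model and Notations

The matrix $A$ is defined by (1.1), and the law of $x$ does not depend on $p$. Except in Thm. 3.4 and Prop. 4.1, $a$ and $\nu$ are the Gaussian constants of (1.2). Put
$$L(t)=\mathbb E[x^2;|x|\le t].$$
We use three conditions.

1. **(C.Normal)** $\mathbb Ex=0$ and $\xi_{12}\Rightarrow\zeta$.
2. **(C.Kernel)** $k$ is Borel and continuous Lebesgue almost everywhere, and the variables $k(\xi_{12})^2$ are uniformly integrable in $p$.
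3. **(C.Tail)** $L(t^2)/L(t)\to1$ as $t\to\infty$.

Bounded continuous kernels and the sign kernel satisfy **(C.Kernel)** for all data.

### 3.2. Statement of the Main Theorems

**Theorem 3.1 (the exact range of universality).** *Suppose that $\mathbb Ex=0$. The following are equivalent.*

*(i) Condition **(C.Tail)** holds.*

*(ii) There are $b_p>0$ such that, for every bounded continuous $k$, $\mathrm{ESD}_A\Rightarrow\mu_{CS}(a,\nu)$ almost surely.*

*(iii) There are $b_p>0$ satisfying **(C.Normal)**, and one kernel $k$ satisfying **(C.Kernel)** with $a\ne0$, such that $\mathrm{ESD}_A\Rightarrow\mu_{CS}(a,\nu)$ almost surely.*

*When these hold, the convergence takes place for all $b_p$ and $k$ satisfying **(C.Normal)** and **(C.Kernel)**.*

The next theorem identifies the limit just beyond this range. For $\beta>0$, let $\pi_\beta$ be the law on $[0,1]$ with distribution function $u^\beta$, and let $\pi_0=\delta_0$. Let $\lambda^{(\beta)}$ list the eigenvalues of the operator with kernel $\mathbf 1_{\{u+v\le1\}}$ on $L^2(\pi_\beta)$, divided by its Hilbert–Schmidt norm. Thus $\lambda^{(0)}=(1,0,0,\dots)$.

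**Theorem 3.2 (logarithmically divergent variance).** *Suppose that $\mathbb Ex=0$ and that, for some $\beta\in[0,\infty)$, $L(t^c)/L(t)\to c^\beta$ for every $c>0$. Then **(C.Normal)** holds for suitable $b_p$. For any such $b_p$ and any $k$ satisfying **(C.Kernel)**, almost surely*
$$\mathrm{ESD}_A\Rightarrow\mu(a\lambda^{(\beta)},\nu).$$
*For $\beta=1$, the Stieltjes transform of the limit satisfies*
$$
-\frac1m=z+\frac a{\sqrt2}\Big(1+\tan\frac{\sqrt2\,am}{\gamma}-\sec\frac{\sqrt2\,am}{\gamma}\Big)+\frac{\nu-a^2}{\gamma}\,m.\tag{3.1}
$$

Without regularity of $L$ there need not be a limit. The limit points are indexed by the set
$$
\Gamma=\Big\{\lambda:\ \lambda_1\ge-\lambda_2\ge\lambda_3\ge-\lambda_4\ge\dots\ge0,\quad\sum_j\lambda_j^2\le1\Big\}.
$$

**Theorem 3.3 (all limits with normal inner products).**

*(a) Assume **(C.Normal)**. For every sequence of dimensions tending to infinity there are a subsequence and a $\lambda\in\Gamma$ such that, for every $k$ satisfying **(C.Kernel)**, $\mathrm{ESD}_A\Rightarrow\mu(a\lambda,\nu)$ almost surely along the subsequence.*

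*(b) There are a symmetric $x$ and constants $b_p$ satisfying **(C.Normal)** for which every $\lambda\in\Gamma$ occurs in this way.*

In particular $\lambda=0$ occurs. Along a subsequence, the M.P. component can vanish even though $a\ne0$ and the inner products are asymptotically normal. For a class of heavier tails it vanishes along the full sequence.

**Theorem 3.4 (stable inner products).** *Suppose that $x$ is symmetric, that $\Pr(|x|\ge t)$ is regularly varying of index $-\alpha$ with $0<\alpha<2$, and that $\mathbb E|x|^\alpha=\infty$. Choose $b_p$ with $p\Pr(|xy|\ge b_p)\to1$. Then $\xi_{12}$ converges in law to a symmetric $\alpha$-stable variable $\xi$. For every $k$ satisfying **(C.Kernel)**, $\mathrm{ESD}_A$ converges almost surely to the centered semicircle law of variance $\operatorname{Var}k(\xi)/\gamma$.*

### 3.3. Examples

#### 3.3.1. Example: the sign kernel with Student data

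The sign kernel is the first example in [3]. It does not depend on $b_p$, and it has $a=\sqrt{2/\pi}$ and $\nu=1$. Let $x$ have Student's distribution with $d$ degrees of freedom. For $d=2$ we have $L(t)\sim2\log t$, so $\beta=1$. The theorems give the following limits.

| Degrees of freedom | Inner products | Limiting spectrum | Third moment of the limit |
|---|---|---|---|
| $d>2$ | normal | Eqn. (1.2) | $a^3/\gamma^2$ |
| $d=2$ | normal | Eqn. (3.1) | $a^3/(\sqrt2\,\gamma^2)$ |
| $0<d<2$ | stable | semicircle | $0$ |

The function $(\tan z+\sec z-1)/2$ is the $R$-transform of the free zigzag law of Ejsmont and Lehner [8], who obtained it from sums of free commutators and anticommutators. For $d=2$, a dilated free convolution power of that law takes the place of the M.P. law.

#### 3.3.2. Example: logarithmic tails

Let $x$ be symmetric, with density asymptotic to $c|t|^{-3}(\log|t|)^{\beta-1}$. For $\beta<0$ the variance is finite. For $\beta=0$ it is infinite, but $L(t)\sim2c\log\log t$, so (1.2) still holds. For $\beta>0$ we have $L(t^2)/L(t)\to2^\beta$, and (1.2) fails for every kernel satisfying **(C.Kernel)** with $a\ne0$.

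## 4. Proof of the Main Theorems

Orthogonal polynomials are not available without moments. In Sec. 4.1 we use a Fourier expansion of the kernel instead, and express the limit through an operator that involves a single coordinate. Sec. 4.2 computes this operator under **(C.Normal)**. The four theorems are then proved in Secs. 4.3–4.6.

### 4.1. Reduction to One Coordinate

Put
$$W=xy/b_p,\qquad\varphi_t=\mathbb Ee^{itW},\qquad\chi_t(x)=\mathbb E_ye^{itW}.$$
Write $\xi_{12}=W_1+\dots+W_p$, where $W_l=X_{1l}X_{2l}/b_p$, and define
$$g_k(w)=\mathbb E[k(\xi_{12})\mid W_1=w]-\mathbb Ek(\xi_{12}).$$
Let $T_k$ be the integral operator with kernel $\sqrt p\,g_k(xy/b_p)$ on the $L^2$ space of the law of $x$. It depends linearly on $k$. The variables $g_k(W_l)$ are the projections of $k(\xi_{12})$ on mutually orthogonal spaces of centered functions (Hájek's projection [15]). Therefore
$$
\|T_k\|_2^2=p\,\mathbb Eg_k(W)^2\le\operatorname{Var}k(\xi_{12}).\tag{4.1}
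$$

**Proposition 4.1 (one coordinate determines the spectrum).** *Suppose that $\xi_{12}\Rightarrow\xi$, where $\xi$ has a density, and that*
$$
p\,\mathbb E|\chi_t(x)-1|^2\to0\qquad\text{for every }t\in\mathbb R.\tag{4.2}
$$
*Let $k$ satisfy **(C.Kernel)**, and put $\nu=\operatorname{Var}k(\xi)$. If $\operatorname{Tr}T_k^r\to\tau_r$ for every $r\ge3$ along a sequence of dimensions, then $\mu[\nu,\tau]$ exists, and $\mathrm{ESD}_A\Rightarrow\mu[\nu,\tau]$ almost surely along that sequence.*

*Proof.* We add the coordinates one at a time and solve the resulting equation along characteristics. This scheme goes back to [18], where the increments are independent and of rank one. Here they have neither property.

**Step 1. Reduction to trigonometric polynomials.** By uniqueness of Fourier transforms, finite sums of sines and cosines are dense in $L^2$ of the law of $\xi$. Choose such sums $k_N$ with $\mathbb E(k-k_N)^2(\xi)\le N^{-2}$. By **(C.Kernel)**, $\mathbb E(k-k_N)^2(\xi_{12})\to\mathbb E(k-k_N)^2(\xi)$. So (4.1) gives
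$$
\limsup_p\|T_k-T_{k_N}\|_2\le1/N.\tag{4.3}
$$
If $A_N$ is the matrix of $k_N$, then (2.1) gives $\limsup_p\mathbb E|m_A(z)-m_{A_N}(z)|\le C/(N\eta^2)$.

Every subsequence has a further subsequence along which all the traces $\operatorname{Tr}T_{k_N}^r$ converge. By (4.3), their limits tend to $\tau_r$ as $N\to\infty$. Also $\operatorname{Var}k_N(\xi)\to\nu$. By the continuity noted in Sec. 2.2, it suffices to treat
$$k(w)=\sum_{t\in\Lambda}c_te^{itw},$$
where $\Lambda$ is finite and symmetric and $c_{-t}=\overline{c_t}$. For such $k$,
$$
g_k(w)=\sum_{t\in\Lambda}c_t\varphi_t^{p-1}(e^{itw}-\varphi_t).\tag{4.4}
$$

**Step 2. A matrix martingale.** Since $\varphi_t^p$ converges to a characteristic function, $p(\varphi_t-1)$ converges for each $t$ [13, XVII.1]. Define
$$
e_t(x,y)=e^{itW}-\chi_t(x)-\chi_t(y)+\varphi_t,\qquad
\omega=\sum_{t\in\Lambda}|e_t|^2,\qquad\psi(x)=\mathbb E_y\,\omega(x,y).
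$$
The function $e_t$ is the orthogonal projection of $e^{itW}-1$ on the functions that have mean zero in each variable separately. Hence $\mathbb E|e_t|^2\le2|1-\varphi_t|$. From $\mathbb E_y|e^{itW}-1|^2\le2|1-\chi_t(x)|$ and (4.2) we also get $\mathbb E_y|e_t|^2\le16|1-\chi_t(x)|+o(1/p)$. Consequently
$$
\omega\le C,\qquad\mathbb E\omega=O(1/p),\qquad\mathbb E\psi^2=o(1/p).\tag{4.5}
$$

Let $S^l_{ij}=b_p^{-1}\sum_{r<l}X_{ir}X_{jr}$. Telescoping gives
$$
e^{it\xi_{ij}}-\varphi_t^p=\sum_{l=1}^p\varphi_t^{p-l}e^{itS^l_{ij}}\big(e^{itX_{il}X_{jl}/b_p}-\varphi_t\big).
$$
We replace the last factor by $e_t(X_{il},X_{jl})$. That is, we define real symmetric matrices with zero diagonal by
$$
(\Delta_l)_{ij}=p^{-1/2}\sum_{t\in\Lambda}c_t\varphi_t^{p-l}e^{itS^l_{ij}}e_t(X_{il},X_{jl}),\qquad M_l=\Delta_1+\dots+\Delta_l,
$$
with $M_0=0$. The terms discarded from the telescoping sum are martingale differences in $l$. By (4.2), each has second moment $o(1/p)$, uniformly in $l$. Therefore
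$$\mathbb E\big|k(\xi_{12})-\mathbb Ek(\xi_{12})-\sqrt p\,(M_p)_{12}\big|^2\to0.$$
Centering $k$ changes $A$ by a rank-one matrix plus $O(p^{-1/2})I$. So (2.1) shows that $\mathbb Em_A(z)-\mathbb Em_{M_p}(z)\to0$.

Put $\nu_l=p^2\,\mathbb E(\Delta_l)_{12}^2$. By (4.5) and the orthogonality of martingale differences,
$$
\max_l\nu_l\le C,\qquad\frac1p\sum_{l=1}^p\nu_l\to\nu.\tag{4.6}
$$

**Step 3. The effect of one coordinate.** Let
$$
u_l(z)=\frac1p\,\mathbb E\operatorname{Tr}(M_l-z)^{-1},\qquad
\Phi_l(u)=\nu_lu+\sum_{r\ge3}(-1)^r\operatorname{Tr}(T_k^r)\,u^{r-1}.
$$
By (4.1), the $\Phi_l$ are uniformly bounded and uniformly Lipschitz on a fixed disc about $0$. That disc contains $u_l(z)$ when $\Im z$ is large. The next lemma is proved in Appendix A.

**Lemma 4.2 (one step).** *For $\eta_0$ large enough, uniformly in $1\le l\le p$ and $\Im z\ge\eta_0$,*
$$
u_l(z)-u_{l-1}(z)=\frac1p\,u_{l-1}'(z)\,\Phi_l(u_{l-1}(z))+o(1/p).
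$$

**Step 4. Characteristics.** Fix $z_0$ with large imaginary part. Put
$$u_*=u_0(z_0)=-\frac n{pz_0},\qquad z_l=z_{l-1}-\frac1p\Phi_l(u_*).$$
All the $z_l$ lie in $\{\Im z\ge\eta_0\}$, where $u_l'$ and $u_l''$ are uniformly bounded. Lemma 4.2 and Taylor's formula give
$$
u_l(z_l)-u_{l-1}(z_{l-1})=\frac1p\,u_{l-1}'(z_l)\big[\Phi_l(u_{l-1}(z_l))-\Phi_l(u_*)\big]+o(1/p).
$$
Thus $\epsilon_l=|u_l(z_l)-u_*|$ satisfies $\epsilon_0=0$ and $\epsilon_l\le(1+C/p)\epsilon_{l-1}+o(1/p)$. It follows that $\epsilon_p\to0$. By (4.6), $z_p\to z_0-\Phi(-1/(\gamma z_0))$.

The measures $\mathbb E\,\mathrm{ESD}_A$ have bounded second moments, so they are tight. We have shown that each of their limit points satisfies (2.3). Together with (2.2), this proves the proposition. ∎

### 4.2. A Triangular Operator

We record how the second moment of $x$ is distributed over logarithmic scales. Define a measure $\sigma$ on $\mathbb R$ and its distribution function by
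$$
\sigma(B)=\mathbb E[x^2;\ \log|x|\in B],\qquad F(u)=\sigma((-\infty,u])=L(e^u)\le e^{2u}.
$$
Let $K_s$ be the operator with kernel $\mathbf 1_{\{u+v\le s\}}$ on $L^2(\sigma)$, and put
$$
H(s)=\|K_s\|_2^2=\mathbb E[(xy)^2;|xy|\le e^s],\qquad\widehat K_s=\frac{K_s}{\sqrt{H(s)}},\qquad s_p=\log b_p.
$$
Apply Sec. 2.3 to $Z=xy$. When $\mathbb Ex=0$, condition **(C.Normal)** holds for some $b_p$ if and only if $H(s+1)\sim H(s)$. In that case $s_p\to\infty$, $s_{p+1}-s_p\to0$, and for each $\varepsilon>0$,
$$
p\,\mathbb E[W^2;|W|\le\varepsilon]\to1,\qquad p\,\mathbb E[|W|;|W|>\varepsilon]\to0.\tag{4.7}
$$

**Lemma 4.3 (the linear part).** *Under **(C.Normal)**, condition (4.2) holds. If $k$ satisfies **(C.Kernel)**, then $\operatorname{Tr}T_k^r-a^r\operatorname{Tr}\widehat K_{s_p}^r\to0$ for every $r\ge3$.*

*Proof.* Since $\mathbb Ey=0$, we have $\chi_t(x)-1=\mathbb E_y(e^{itW}-1-itW)$. Using also $|\chi_t-1|\le2$, we obtain
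$$
|\chi_t(x)-1|^2\le C_t\big(\mathbb E_y[W^2;|W|\le\varepsilon]\big)^2+C_t\,\mathbb E_y[|W|;|W|>\varepsilon].
$$
The first term is at most $C_t\varepsilon^2\,\mathbb E_y[W^2;|W|\le\varepsilon]$. By (4.7), $\limsup p\,\mathbb E|\chi_t-1|^2\le C_t\varepsilon^2$ for every $\varepsilon$. This proves (4.2).

Let $T^\circ$ have kernel $\sqrt p\,W\mathbf 1_{\{|W|\le1\}}$. We claim that $\|T_k-aT^\circ\|_2\to0$. By (4.3), and the continuity of $a$ as a function of $k$, it is enough to consider trigonometric polynomials. We have
$$|e^{itW}-1-itW\mathbf 1_{\{|W|\le1\}}|^2\le C_t\min(W^4,1),$$
and $p\,\mathbb E\min(W^4,1)\to0$ by (4.7). Moreover $\varphi_t=1+O(1/p)$, and
$$\sum_tit\,c_t\varphi_t^{p-1}\to\sum_tit\,c_te^{-t^2/2}=\mathbb Ek'(\zeta)=a.$$
The claim now follows from (4.4).

Finally, $(Jf)(x)=xf(\log|x|)$ is an isometry from $L^2(\sigma)$ into the $L^2$ space of the law of $x$, and $T^\circ=(\sqrt p/b_p)JK_{s_p}J^*$. By (2.6), $pH(s_p)/b_p^2\to1$. The statement about traces follows. ∎

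### 4.3. Proof of Thm. 3.2

The hypothesis says that $F(cu)/F(u)\to c^\beta$ as $u\to\infty$. By monotonicity $F(u+1)\sim F(u)$, so $L$ is slowly varying. The contribution to $H(s)$ of the pairs with $\max(u,v)>s$ is at most
$$
2\int_{u>s}e^{2(s-u)}\sigma(du)=2e^{2s}\Pr(|x|>e^s).
$$
By (2.5) applied to $x$, this is $o(F(s))$, hence $o(F(s)^2)$. We may therefore restrict $K_s$ to $(-\infty,s]$, at a cost $o(F(s))$ in Hilbert–Schmidt norm.

Under the probability measure $\sigma/F(s)$ on $(-\infty,s]$, the variable $u/s$ converges in law to $\pi_\beta$. Let $U_1,U_2,\dots$ be i.i.d. with law $\pi_\beta$. Since $\Pr(U_1+U_2=1)=0$, for every $r\ge2$ we get
$$
\frac{\operatorname{Tr}K_s^r}{F(s)^r}\to c_r:=\Pr(U_1+U_2\le1,\ U_2+U_3\le1,\ \dots,\ U_r+U_1\le1).
$$
The case $r=2$ gives $H\sim c_2F^2$ with $c_2>0$. So $H(s+1)\sim H(s)$, and suitable $b_p$ exist. For $r\ge3$,
$$\operatorname{Tr}\widehat K_s^r\to c_rc_2^{-r/2}=\sum_j\big(\lambda_j^{(\beta)}\big)^r.$$
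Lemma 4.3 and Prop. 4.1 give the stated limit.

For $\beta=1$ the operator has a classical diagonalization; see [10]. Put $d_j=\pi/2+2\pi j$ for $j\in\mathbb Z$. The functions $\cos(d_ju)$ form an orthogonal basis of $L^2[0,1]$, and
$$\int_0^{1-u}\cos(d_jv)\,dv=\frac{\cos(d_ju)}{d_j}.$$
The Hilbert–Schmidt norm is $1/\sqrt2$, so $\theta_j=\sqrt2\,a/d_j$ in (2.4). The partial fraction expansion of the cotangent gives
$$
\sum_{j\in\mathbb Z}\Big(\frac1{d_j}-\frac1{d_j+w}\Big)=\frac12-\frac12\cot\Big(\frac\pi4+\frac w2\Big)=\frac{1+\tan w-\sec w}2.
$$
Taking $w=\sqrt2\,am/\gamma$ and multiplying by $\sqrt2\,a$ turns (2.4) into (3.1). ∎

### 4.4. Proof of Thm. 3.1

Condition **(C.Tail)** says that $F(2u)\sim F(u)$. By monotonicity, this is the case $\beta=0$ of Thm. 3.2. So (i) implies (ii) and the last assertion of the theorem.

**Step 1. (ii) implies (iii).** The second moment is lower semicontinuous under weak convergence. Hence (ii) and Fatou's lemma give
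$$\operatorname{Var}k(\zeta)\le\liminf_p\mathbb Ek(\xi_{12})^2$$
for every bounded continuous $k$. Let $h$ be continuous with compact support. Apply the inequality to $h(w)\cos Nw$ and to $h(w)\sin Nw$, and add:
$$
\mathbb Eh(\zeta)^2-|\mathbb Eh(\zeta)e^{iN\zeta}|^2\le\liminf_p\mathbb Eh(\xi_{12})^2.
$$
As $N\to\infty$, the subtracted term vanishes by the Riemann–Lebesgue lemma. It follows that $\Pr(\zeta\in O)\le\liminf\Pr(\xi_{12}\in O)$ for every open set $O$. Thus **(C.Normal)** holds, and (iii) holds with $k=\sin$.

**Step 2. Under (iii), the triangle is almost a square.** By Lemma 4.3 and Prop. 4.1, every limit point $\vartheta$ of $\operatorname{Tr}\widehat K_{s_p}^3$ yields a subsequential limit law with third moment $a^3\vartheta/\gamma^2$. The third moment of $\mu_{CS}$ is $a^3/\gamma^2$, and $a\ne0$. Hence $\operatorname{Tr}\widehat K_{s_p}^3\to1$.

Put $f=F(s/2)$ and $d=(\sigma\otimes\sigma)\{u>s/2,\ u+v\le s\}$, so that $H(s)=f^2+2d$. The trace of $K_s^3$ is the measure of the triples whose three pairwise sums are at most $s$. At most one member of such a triple exceeds $s/2$. So $\operatorname{Tr}K_s^3\le f^3+3df$, that is,
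$$
\operatorname{Tr}\widehat K_s^3\le\frac{1+3d/f^2}{(1+2d/f^2)^{3/2}}.
$$
The right side equals $1$ at $d/f^2=0$ and is strictly decreasing in $d/f^2$. Therefore $H(s_p)\sim F(s_p/2)^2$.

For $s_p\le s<s_{p+1}$ we have $F(s_p/2)^2\le F(s/2)^2\le H(s)\sim H(s_p)$. Thus $H(2t)\sim F(t)^2$ as $t\to\infty$ through the reals. This has two consequences:
$$
F(t+1)\sim F(t),\qquad\sup_{r>0}F(t-r)\big(F(t+r)-F(t)\big)=o(F(t)^2).\tag{4.8}
$$
The first follows from $H(s+1)\sim H(s)$. The second holds because the rectangle $(t,t+r]\times(-\infty,t-r]$ lies in the set that defines $d$ for $s=2t$.

**Step 3. (4.8) implies (i).** This is clear if $F$ is bounded. Otherwise let $t_j=\min\{t:F(t)\ge2^j\}$. Then $t_j\to\infty$, and $F(t_j)\sim2^j$ by the first part of (4.8).

Apply the second part with $t=t_j$ and $r=t_j-t_{j-2}$. Since $F(t-r)\sim F(t)/4$, we get $F(t_j+r)\sim2^j$. Hence $t_j+r<t_{j+1}$ for large $j$, which can be written as
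$$t_{j+1}-t_j-t_{j-1}>t_j-t_{j-1}-t_{j-2}.$$
The left side is therefore bounded below. So $t_{j+2}\ge2t_j-C$, and $t_{j+4}\ge4t_j-3C\ge2t_j$ for large $j$. For $t_{j-1}\le t<t_j$ this gives
$$F(2t)<2^{j+4}\le32F(t).$$
Now take $r=t/2$ in (4.8). Since $F(t/2)\ge F(t)/32$, we obtain $F(3t/2)\sim F(t)$. Using this twice gives $F(2t)\sim F(t)$, which is **(C.Tail)**. ∎

### 4.5. Proof of Thm. 3.3

Call $(\lambda_1,\dots,\lambda_N)$ *strictly alternating* if $\lambda_1>-\lambda_2>\dots>(-1)^{N-1}\lambda_N>0$. We use a theorem of Holtz [16, Cor. 2]. It states that the strictly alternating $N$-tuples are exactly the spectra of the symmetric tridiagonal matrices with diagonal $(\alpha_1,0,\dots,0)$ and off-diagonal $(\alpha_2,\dots,\alpha_N)$, where all $\alpha_i>0$.

**Lemma 4.4 (staircase matrices).** *For $w\in(0,\infty)^N$, let $C(w)_{ij}=\sqrt{w_iw_j}\,\mathbf 1_{\{i+j\le N+1\}}$. The spectra of the matrices $C(w)$ are exactly the strictly alternating $N$-tuples.*

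*Proof.* Direct multiplication shows that
$$(C(w)^{-1})_{ij}=(w_iw_j)^{-1/2}\big(\mathbf 1_{\{i+j=N+1\}}-\mathbf 1_{\{i+j=N+2\}}\big).$$
List the indices in the reverse of the order $1,N,2,N-1,\dots$, and call the reordered weights $w_1',\dots,w_N'$. After conjugation by a diagonal matrix of signs, $(-1)^{N-1}C(w)^{-1}$ has Holtz's form, with $\alpha_1=1/w_1'$ and $\alpha_i=(w_{i-1}'w_i')^{-1/2}$. The map $w\mapsto\alpha$ is a bijection of $(0,\infty)^N$. The map $(\lambda_i)\mapsto((-1)^{N-1}/\lambda_{N+1-i})$ is a bijection of the strictly alternating tuples. ∎

Give $\Gamma$ the product topology, in which it is compact and metrizable. Since $|\lambda_j|\le j^{-1/2}$ on $\Gamma$, the map $\lambda\mapsto(\sum_j\lambda_j^r)_{r\ge3}$ is continuous. Its image $\mathcal T$ is therefore compact.

**Step 1. Proof of (a).** By Lemma 4.3 and Prop. 4.1, it suffices to show that $(\operatorname{Tr}\widehat K_s^r)_{r\ge3}\in\mathcal T$ whenever $H(s)>0$.

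In the kernel of $K_s$, round $u$ and $v$ down to multiples of $2^{-\kappa}$, and restrict to $|u|,|v|\le\kappa$. As $\kappa\to\infty$ these kernels converge pointwise to that of $K_s$. They are dominated by the kernel of $K_{s+2}$, so they converge in Hilbert–Schmidt norm. As $\mathcal T$ is closed, we may assume that $\sigma$ has finitely many atoms.

Call two atoms $u,v$, possibly equal, neighbors if $u+v\le s$. Delete the atoms without neighbors, and merge atoms with the same neighbors, adding their masses. This does not change the nonzero spectrum. Suppose that $N$ classes remain, listed in increasing order. Their neighborhoods are $N$ distinct nonempty initial segments of this list, decreasing in size. So class $i$ is a neighbor of class $j$ exactly when $i+j\le N+1$. The operator is thus some $C(w)$, and Lemma 4.4 applies.

**Step 2. The construction for (b).** The strictly alternating tuples with $\sum\lambda_j^2=1$, padded with zeros, are dense in $\Gamma$. To see this, perturb any finite initial part of $\lambda\in\Gamma$ so that it is strictly alternating with sum of squares less than $1$. Then append many small terms to bring the sum to $1$. By Lemma 4.4, we can therefore choose vectors $w^{(1)},w^{(2)},\dots$ such that every $\lambda\in\Gamma$ is a subsequential limit of the spectra of $C(w^{(\kappa)})/\|C(w^{(\kappa)})\|_2$.

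We build $F$ in stages, starting from $F=0$ on $(-\infty,0)$, $F(0)=1$ and $R_0=0$. At stage $\kappa$, suppose that $F$ is defined up to $R_{\kappa-1}$. Put $f=F(R_{\kappa-1})$ and $w=w^{(\kappa)}\in(0,\infty)^N$. Multiply $w$ by a large constant so that
$$
2f\Big(f+\sum_iw_i\Big)\le\kappa^{-2}\|C(w)\|_2^2.\tag{4.9}
$$
Choose
$$D>\max\Big\{1,\ R_{\kappa-1},\ 8\kappa\log\Big(1+\sum_iw_i/f\Big)\Big\},\qquad R_\kappa=(N+2)D.$$
On $I_i=[iD,(i+\frac18)D]$, for $1\le i\le N$, let $F$ increase by $w_i$, with $\log F$ linear. Keep $F$ constant on the remaining intervals of $[R_{\kappa-1},R_\kappa]$.

The slope of $\log F$ during stage $\kappa$ is at most $1/\kappa$. Hence $F(u+1)\sim F(u)$ and $F(u)=e^{o(u)}$. Let $x$ be symmetric, with $\log|x|$ having law proportional to $e^{-2u}dF(u)$. Then $\mathbb E|x|<\infty$ and $\mathbb Ex=0$. The measure $\sigma$ is a constant multiple of $dF$. We ignore this constant, which affects neither the spectrum of $\widehat K_s$ nor the ratio $H(s+1)/H(s)$.

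**Step 3. Verification.** Given $\varepsilon>0$, choose $B$ with $F(v+1)\le(1+\varepsilon)F(v)$ for $v\ge B$. From $H(s)=\int F(s-u)\,dF(u)$ we get
$$
H(s+1)-H(s)\le\varepsilon H(s)+F(B+1)\big(F(s+1)-F(s-B)\big).
$$
The last term is $o(F(s))$, and $H(s)\ge F(s)$. So $H(s+1)\sim H(s)$, and **(C.Normal)** holds for suitable $b_p$.

Take $s\in[(N+\frac54)D,(N+\frac74)D]$, with $N$ and $D$ from stage $\kappa$. On $I_i\times I_j$ the kernel of $K_s$ equals $\mathbf 1_{\{i+j\le N+1\}}$. This part of the operator has the same nonzero spectrum as $C(w)$. The kernel vanishes almost everywhere on $\{\max(u,v)>R_\kappa\}$. What remains lies in $\{\min(u,v)\le R_{\kappa-1},\ \max(u,v)\le R_\kappa\}$, and by (4.9) has Hilbert–Schmidt norm at most $\|C(w)\|_2/\kappa$. Thus, for each $r\ge3$,
$$
\operatorname{Tr}\widehat K_s^r=\frac{\operatorname{Tr}C(w^{(\kappa)})^r}{\|C(w^{(\kappa)})\|_2^r}+O_r(1/\kappa).
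$$
Since $s_p\to\infty$ and $s_{p+1}-s_p\to0$, this range of $s$ contains some $s_p$ for every large $\kappa$. Part (b) now follows from the choice of the $w^{(\kappa)}$, Lemma 4.3 and Prop. 4.1. ∎

### 4.6. Proof of Thm. 3.4

Put $h(t)=\Pr(|x|\ge t)$. A product of two independent nonnegative variables whose tails are regularly varying of index $-\alpha$ again has such a tail [11]. So the $b_p$ exist, and $\xi_{12}$ has a symmetric stable limit [13, XVII.5]. We shall verify (4.2) and show that $\|T_k\|\to0$. By (4.1), Prop. 4.1 then applies with all $\tau_r=0$, which gives the semicircle law.

**Step 1. No single scale dominates.** We claim that
$$
\delta_p:=\sup\{h(r)h(t):\ r,t>0,\ rt=b_p\}=o(1/p).\tag{4.10}
$$
Take sequences $r\ge t>0$ with $rt=b_p$, so that $r\to\infty$. We must show that $\Pr(|xy|\ge b_p)/(h(r)h(t))\to\infty$. After passing to a subsequence, there are two cases.

If $t\le B$ for a constant $B$, the ratio is at least $\mathbb E\,h(rB/|y|)/h(r)$. By Fatou's lemma its lower limit is at least $B^{-\alpha}\mathbb E|y|^\alpha=\infty$.

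If $t\to\infty$, consider the events $\{2^jt\le|y|<2^{j+1}t,\ |x|\ge2^{-j}r\}$ for $j\ge0$. They are disjoint and contained in $\{|xy|\ge b_p\}$. Each has probability asymptotic to $(1-2^{-\alpha})h(r)h(t)$. This proves (4.10).

**Step 2. Condition (4.2).** By Karamata's theorem [13, VIII.9] and $\alpha<2$, for all $r>0$,
$$
\int_0^12v\,h(vr)\,dv\le Ch(r),\qquad\int_0^1h(vr)^{1/2}\,dv\le Ch(r)^{1/2}.\tag{4.11}
$$
The first integral equals $\mathbb E\min(1,y^2/r^2)$. By symmetry, for $x\ne0$,
$$|1-\chi_t(x)|=\mathbb E_y(1-\cos tW)\le C_t\,h(b_p/|x|)\le C_t\min\{1,\delta_p/h(|x|)\}.$$
Since $\Pr(h(|x|)\le v)\le v$, it follows that
$$\mathbb E|1-\chi_t|^2\le C_t^2\int_0^1\min(1,\delta_p/v)^2\,dv\le2C_t^2\delta_p=o(1/p).$$

**Step 3. The operator norm.** Let $f(x)=h(|x|)^{-1/2}$. The same comparison with a uniform variable gives $\mathbb E[f(y);|y|\ge r]\le2h(r)^{1/2}$. With $r=b_p/|x|$, (4.11) yields
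$$
\mathbb E_y[\min(1,|W|)f(y)]=\int_0^1\mathbb E[f(y);|y|\ge vr]\,dv\le Ch(r)^{1/2}\le C\delta_p^{1/2}f(x).
$$
By Schur's test, the operator with kernel $\min(1,|W|)$ has norm at most $C\delta_p^{1/2}$.

For a trigonometric polynomial, (4.4) gives $|g_k(W)|\le C\min(1,|W|)+C/p$. Hence
$$\|T_k\|\le C(p\delta_p)^{1/2}+Cp^{-1/2}\to0.$$
The general case follows from (4.3). ∎

## 5. Summary and Discussion

For i.i.d. coordinates of mean zero, Thm. 3.1 shows that the Gaussian assumption of [3] can be weakened to **(C.Tail)** and no further. The obstruction is already present for bounded kernels, and it cannot be detected from the limiting law of an entry. It lies in the linear part of the kernel, which splits into M.P. components of alternating signs. By Thm. 3.3, when the inner products are asymptotically normal, this alternation and a bound on the total variance are the only constraints on subsequential limits.

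Several questions remain. We do not know which $\lambda\in\Gamma$, apart from the $\lambda^{(\beta)}$, can occur along the full sequence of dimensions. Thm. 3.4 does not cover regularly varying tails with $\mathbb E|x|^\alpha<\infty$, for which (4.10) can fail. We have not studied rates of convergence or extreme eigenvalues. It would also be interesting to find the analogue of **(C.Tail)** in the regimes $n\asymp p^\ell$ of [7, 17].

## Appendix A. Lemmas in Sec. 4

We work in the setting of Steps 2 and 3 of the proof of Prop. 4.1. To obtain uniformity, we let $l=l(p)$ and $z=z(p)$ be arbitrary sequences in the allowed ranges. Write $x_i=X_{il}$ and $\Delta=\Delta_l$. Let $\mathcal F$ be generated by the coordinates with index less than $l$.

Define
$$
q(x,y)=\sqrt p\sum_{t\in\Lambda}c_t\varphi_t^{p-1}e_t(x,y),
$$
and let $T$ be the operator with this real symmetric kernel. By (4.2) and (4.4), $\|T-T_k\|_2\to0$. By (4.5),
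$$
\mathbb E_yq=0,\qquad\mathbb Eq^2\le C,\qquad\mathbb Eq^4\le Cp,\qquad\mathbb E(\mathbb E_yq^2)^2=o(p).\tag{A.1}
$$
Define matrices with zero diagonal by
$$
U^t_{ij}=e^{itS^l_{ij}}-\varphi_t^{l-1},\qquad P_{ij}=\frac1p\,q(x_i,x_j),\qquad
Q_{ij}=p^{-1/2}\sum_{t\in\Lambda}c_t\varphi_t^{p-l}U^t_{ij}\,e_t(x_i,x_j).
$$
Then $\Delta=P+Q$. The first lemma controls $U^t$ and $Q$ by counting four-cycles, as in [3, Lemma 4.2] and in the theory of quasi-random graphs [4].

**Lemma A.1.** *For each real $t$, $\mathbb E\|U^t\|=o(n)$. Moreover, $\mathbb E\|Q\|^4\to0$.*

*Proof.* Fix real $t_1,\dots,t_4$. With indices modulo $4$, put $f_j=e^{it_jx_jx_{j+1}/b_p}-\varphi_{t_j}$. We expand $\mathbb E\prod_j(\varphi_{t_j}+f_j)$ according to the set of edges of the four-cycle at which $f_j$ is chosen.

One edge, or two opposite edges, contribute zero. For a path of two or three edges, integrating over its two endpoints produces two factors of the form $\chi_t-\varphi_t$. Such a term is $o(1/p)$ by (4.2). The full cycle contributes at most $(\mathbb E|f_1f_3|^2\,\mathbb E|f_2f_4|^2)^{1/2}=O(p^{-2})$.

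So the expectation equals $\prod_j\varphi_{t_j}+o(1/p)$. Both it and $\prod_j\varphi_{t_j}$ have modulus at most $1$. Raising them to the power $l-1\le p$ gives
$$\mathbb E\prod_je^{it_jS^l_{j,j+1}}=\prod_j\varphi_{t_j}^{l-1}+o(1).$$
This also holds when some of the $t_j$ are replaced by zero. Hence
$$
\mathbb E\,U^{t_1}_{12}U^{t_2}_{23}U^{t_3}_{34}U^{t_4}_{41}\to0.\tag{A.2}
$$
As $(U^t)^*=U^{-t}$, we get $\mathbb E\|U^t\|^4\le\mathbb E\operatorname{Tr}(U^tU^{-t})^2=o(n^4)+O(n^3)$.

Now consider $\mathbb E\operatorname{Tr}Q^4$. The matrices $U^t$ are independent of the $x_i$. The expectation of a product of four functions $e_t$ around a cycle is $O(p^{-2})$, by the Cauchy–Schwarz inequality as above. So by (A.2), the terms with four distinct indices contribute $n^4p^{-2}\cdot o(1)\cdot O(p^{-2})=o(1)$. Since $Q_{ij}^2\le C\omega(x_i,x_j)/p$, the other terms contribute at most $Cp^{-2}(n^3\mathbb E\psi^2+n^2\mathbb E\omega^2)$. This is $o(1)$ by (4.5). ∎

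The next lemma is a trace factorization of the kind studied for unitarily invariant matrices in [5].

**Lemma A.2.** *Fix $r\ge3$. Let $B_1,\dots,B_r$ be $\mathcal F$-measurable complex matrices with uniformly bounded operator norms. Then, in probability,*
$$
\operatorname{Tr}(B_1P\cdots B_rP)-\operatorname{Tr}(T^r)\prod_{i=1}^r\frac{\operatorname{Tr}B_i}p\to0.
$$

*Proof.* Fix $\varepsilon>0$. Let $\theta_j$ be the eigenvalues of $T$ with $|\theta_j|>\varepsilon$, and let $f_j$ be corresponding real orthonormal eigenfunctions. There are at most $C/\varepsilon^2$ of them. The eigenvalue equation gives $\mathbb Ef_j=0$ and $f_j(x)^2\le\varepsilon^{-2}\mathbb E_yq^2$. So $\max_j\mathbb Ef_j^4=o(p)$ by (A.1). Put
$$\mathbf f_j=(f_j(x_i))_{i\le n},\qquad P_1=\frac1p\sum_j\theta_j\mathbf f_j\mathbf f_j^T.$$

Given $\mathcal F$, the form $p^{-1}\mathbf f_j^TB_i\mathbf f_{j'}$ has mean $\delta_{jj'}\,p^{-1}\operatorname{Tr}B_i$. Its variance is at most $Cnp^{-2}(1+\max_j\mathbb Ef_j^4)=o(1)$. Expanding the trace into products of these forms proves the lemma with $P_1$ in place of $P$ and $\sum_j\theta_j^r$ in place of $\operatorname{Tr}T^r$. Also $|\operatorname{Tr}T^r-\sum_j\theta_j^r|\le C\varepsilon^{r-2}$.

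It remains to compare $P$ with $P_1$. Let $q_2(x,y)=q(x,y)-\sum_j\theta_jf_j(x)f_j(y)$. Let $T_2$ and $P_2$ be built from $q_2$ as $T$ and $P$ are from $q$. The function $q_2(x,\cdot)$ is an orthogonal projection of $q(x,\cdot)$, so $\mathbb E_yq_2^2\le\mathbb E_yq^2$. Also $\mathbb Eq_2^4=o(p^2)$. Therefore
$$
\mathbb E\operatorname{Tr}P_2^4\le p^{-4}\big(n^4\operatorname{Tr}T_2^4+2n^3\,\mathbb E(\mathbb E_yq_2^2)^2+n^2\,\mathbb Eq_2^4\big)\le C\varepsilon^2+o(1).
$$
We have $P-P_1=P_2-\operatorname{diag}P_1$, and the bound on $\mathbb Ef_j^4$ gives $\mathbb E\|\operatorname{diag}P_1\|_2^2=o(1)$. Thus
$$\mathbb E\|P-P_1\|\le C\sqrt\varepsilon+o(1),\qquad\mathbb E\|P\|_2^2+\mathbb E\|P_1\|_2^2\le C+o(1),$$
with $C$ independent of $\varepsilon$.

Replace the factors $P$ by $P_1$ one at a time. Since $r-1\ge2$, the trace changes by at most
$$C\|P-P_1\|\,(\|P\|_2+\|P_1\|_2)^{r-1}.$$
Letting $p\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

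**Proof of Lemma 4.2.** Let $Y=p^{-1}\sum_{i\ne j}\omega(x_i,x_j)$, so that $\|\Delta\|_2^2+\|P\|_2^2\le CY$. By (4.5),
$$\mathbb EY\le C,\qquad\operatorname{Var}Y\le Cp^{-2}(n^3\mathbb E\psi^2+n^2\mathbb E\omega^2)=o(1).$$
Hence $\mathbb E\|\Delta\|_2^4\le C$, and there is a constant $C_0\ge1$ that bounds $\|\Delta\|_2$, $\|P\|_2$ and $\|T_k\|_2$ with probability tending to $1$. Take $\eta_0\ge2C_0\max(1,\sup_pn/p)$.

Put
$$G=(M_{l-1}-z)^{-1},\quad\widetilde G=(M_l-z)^{-1},\quad\hat u=p^{-1}\operatorname{Tr}G,\quad\hat u'=p^{-1}\operatorname{Tr}G^2.$$
Then $|\hat u|\le1/(2C_0)$. The resolvent identity gives
$$
\operatorname{Tr}\widetilde G-\operatorname{Tr}G=-\operatorname{Tr}(G^2\Delta)+\operatorname{Tr}(G^2\Delta G\Delta)+R,\tag{A.3}
$$
where $R=\operatorname{Tr}(G\Delta(\widetilde G-G)\Delta G)$. We treat the three terms in turn.

*The linear term.* It has mean zero, since $\mathbb E[\Delta\mid\mathcal F]=0$.

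*The quadratic term.* Each $e_t$ has mean zero in either variable. So $\mathbb E[\Delta_{ij}\Delta_{i'j'}\mid\mathcal F]=0$ unless $\{i,j\}=\{i',j'\}$. For $i\ne j$,
$$
V_{ij}:=p^2\,\mathbb E[\Delta_{ij}^2\mid\mathcal F]=\nu_l+\sum_{t,t'\in\Lambda}\beta_{tt'}U^{t+t'}_{ij},
$$
where $\beta_{tt'}=p\,c_tc_{t'}(\varphi_t\varphi_{t'})^{p-l}\,\mathbb Ee_te_{t'}=O(1)$. Thus
$$
\mathbb E[\operatorname{Tr}(G^2\Delta G\Delta)\mid\mathcal F]=p^{-2}\sum_{i\ne j}V_{ij}\big[(G^2)_{ii}G_{jj}+(G^2)_{ij}G_{ij}\big].
$$
The second product contributes at most $Cp^{-2}\|G^2\|_2\|G\|_2=O(1/p)$. In the first product, the constant $\nu_l$ contributes $\nu_l\hat u'\hat u+O(1/p)$. The matrices $U^{t+t'}$ contribute at most $Cnp^{-2}\sum_{t,t'}\|U^{t+t'}\|$, whose mean is $o(1)$ by Lemma A.1. So the quadratic term has mean $\mathbb E[\nu_l\hat u'\hat u]+o(1)$.

*The remainder.* On the event $\|\Delta\|_2\le C_0$,
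$$
R=\sum_{r\ge3}(-1)^r\operatorname{Tr}\big(G^2\Delta(G\Delta)^{r-1}\big),
$$
and the $r$-th term has modulus at most $2^{-r}$. For fixed $r\ge3$, replacing $\Delta$ by $P$ changes that term by at most $C\|Q\|(\|\Delta\|_2+\|P\|_2)^{r-1}$. This tends to zero in probability by Lemma A.1. Lemma A.2 and $\|T-T_k\|_2\to0$ then give
$$
R-\hat u'\sum_{r\ge3}(-1)^r\operatorname{Tr}(T_k^r)\,\hat u^{r-1}\to0
$$
in probability. The subtracted term is bounded, and $|R|\le2\eta_0^{-3}\|\Delta\|_2^2$ is bounded in $L^2$. So the convergence also holds in $L^1$.

Taking expectations in (A.3), we obtain
$$p\,(u_l(z)-u_{l-1}(z))=\mathbb E[\hat u'\,\Phi_l(\hat u)]+o(1).$$
By (2.2), $\mathbb E|\hat u-u_{l-1}(z)|\to0$. The function $\Phi_l$ is uniformly Lipschitz on $\{|u|\le1/(2C_0)\}$, the variable $\hat u'$ is bounded, and $\mathbb E\hat u'=u_{l-1}'(z)$. The lemma follows. ∎
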